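# Forced Acceleration under Position Constraints: The Exact Trade-Off between Proportional Velocity and Input Boxes for Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position constraint and a velocity limit may each be enforceable from a given state although the two together are not. This study determines the worst case of this conflict for the double integrator in dimension $m\ge2$. We consider the states that obey the velocity limit and from which the position constraint alone can be enforced, and ask how far the limits must be enlarged to make all of them safe, whatever the position constraint. For symmetric, proportional velocity and input boxes, we obtain the exact trade-off. The velocity box can be kept if and only if the input box is at least doubled. If the input box is kept, the velocity box must be doubled for $m=2$, and no finite enlargement suffices for $m\ge3$, where an input margin $\varepsilon\to0$ requires a velocity factor of exact order $\varepsilon^{-(1/2-1/m)}$. Among symmetric convex input sets in dimension $m\ge3$, only ellipsoids avoid a divergence. Finally, we give a field of spherical obstacles in $\mathbb R^3$ and a convex formation constraint on four vehicles, each with a state whose only safe trajectory gains speed without bound.

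## I. Introduction

A safety-critical controller usually has to respect limits on position, velocity, and actuation at once. For a single position constraint under input bounds, an invariant set can be obtained by predicting the motion under an evading maneuver [2]. Oh, Lee, and Kim [1] extended this method to a general constraint of relative degree two (*RD2 constraint*) combined with box constraints on the states of relative degree one (*RD1 constraints*). Their *ultimate invariant set* is the intersection of the RD1 box with the set of states from which their maneuver satisfies the RD2 constraint. To reduce conservatism, they use the whole box and design the maneuver to make the second set large.

The most that this approach could deliver is the intersection of the box with the *largest* controlled invariant set of the RD2 constraint. We call this intersection the *ideal set*. Intersections of controlled invariant sets need not be controlled invariant [3], so the question is how far out of reach the ideal set can be.

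Existing constructions give sufficient conditions. Box constraints on position, velocity, and input were treated in [4]. Position constraints with linear boundaries were treated in [5], where velocity and input bounds are met by reducing a design parameter. One backup controller serves several constraints in [6], and the safe sets of several backup controllers are aggregated in [7]. In [8], the least scaling of the input set that makes a given set controlled invariant is characterized. We also measure authority by scaling the input set, but take the worst case over all position constraints.

The closest work concerns motion along a prescribed path. The profile of hardest braking along a path is classical [9], [10], and it is known that this profile can point out of a velocity bound [11, Sec. 2.3]. These methods compute the admissible speeds on one given path. To our knowledge, the worst case over all paths has not been determined, nor has it been shown to be infinite.

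Our main contribution is an exact formula for this worst case for the double integrator, the simplest system in the class of [1], with symmetric and proportional boxes (Theorem 2). The lower bound holds for all measurable inputs, so it limits every evading maneuver, barrier function, and predictive controller. It is realized by smooth constraints and open sets of initial states. In three or more dimensions with the original input box, no finite velocity limit accommodates the ideal set for all constraints. We then show that every symmetric convex input set other than an ellipsoid has the same defect in these dimensions (Theorem 3). Two explicit examples show that a single constraint can force unbounded speed (Theorems 4 and 5).

## II. Preliminaries

### A. Notations

We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, $\mathbf 1=(1,\dots,1)$, and $e_j$ for the $j$th unit vector. The Euclidean norm is $|\cdot|$, and $\mathcal P^\delta$ is the closed $\delta$-neighborhood of a set $\mathcal P$. A *body* is a compact convex set $\mathcal U=-\mathcal U$ with nonempty interior, and $\|\cdot\|_{\mathcal U}$ is the norm with unit ball $\mathcal U$.

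### B. Trajectories and Retiming

A *trajectory* is a curve $r$ in $\mathbb R^m$ with Lipschitz velocity $v$. Its *input* $u$ is the derivative of $v$. Relations involving such derivatives hold almost everywhere.

We use the standard change of time along a path [9], [10]. Let $r(s)$ be a trajectory, and let $w:[0,s_1)\to(0,\infty)$ be locally Lipschitz with $w(0)=1$. Solve $\dot s=\sqrt{w(s)}$, $s(0)=0$. The *retimed* motion $r(s(t))$ has the same initial state as $r$, and its velocity $y=\sqrt w\,v$ satisfies

$$\dot y=wu+\tfrac12w'v=wu-\lambda y,\qquad \dot w=-2\lambda w,\qquad \lambda:=-\frac{w'}{2\sqrt w}.\tag{1}$$

Suppose that $w\le1$, and that either $s_1=\infty$ or $\sqrt w\,v\to0$ as $s\to s_1$. Then the retimed motion either lasts forever or stops in finite time. In the latter case we continue it at rest.

### C. A Characterization of Ellipsoids

The following result goes back to Blaschke and Kakutani [14].

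**Theorem 1 (James [13]).** *Let $\sigma$ be a norm on $\mathbb R^m$, $m\ge3$. Suppose that for every hyperplane $H$ through the origin there is $a\ne0$ with $\sigma(n+ta)\ge\sigma(n)$ for all $n\in H$ and $t\in\mathbb R$. Then $\sigma$ is induced by an inner product.*

## III. Problem Formulation

### A. Dynamical Model

We consider

$$\dot r=v,\qquad \dot v=u,\qquad r,v,u\in\mathbb R^m,\quad m\ge2.\tag{2}$$

This is the system of [1] with $f_{\mathbf r}=v$, $f_{\mathbf v}=0$, and $g=I$. With a symmetric input box, it satisfies both standing assumptions of that paper.

### B. Constraints

The RD2 constraint is $r\in\mathcal P$ for a closed set $\mathcal P$. We call $\mathcal P$ *regular* if it is compact and equals $\{h\le0\}$ for a smooth $h$ whose gradient is nonzero on $\{h=0\}$. The RD1 and input constraints are $v\in\mathcal V$ and $u\in\mathcal U$, where $\mathcal V$ and $\mathcal U$ are bodies.

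For $\kappa\ge1$ and $0<\Lambda\le\infty$, let $\mathcal K(\mathcal P,\kappa,\Lambda)$ be the set of initial states of trajectories on $[0,\infty)$ with

$$r\in\mathcal P,\qquad u\in\kappa\,\mathcal U,\qquad \|v\|_{\mathcal V}\le\Lambda.$$

This is the viability kernel [15], the largest controlled invariant set for these constraints. The Arzelà–Ascoli theorem and the convexity of $\mathcal U$ show that it is closed and that

$$\mathcal K(\mathcal P,\kappa,\Lambda)=\bigcap_{\delta>0}\mathcal K(\mathcal P^\delta,\kappa+\delta,\Lambda).\tag{3}$$

The ideal set is

$$\mathcal I(\mathcal P):=\mathcal K(\mathcal P,1,\infty)\cap\{v\in\mathcal V\}.$$

Every ultimate invariant set, whichever maneuver generates it, lies in $\mathcal K(\mathcal P,1,1)\subset\mathcal I(\mathcal P)$.

**Definition 1.** The pair $(\kappa,\Lambda)$ is *sufficient* if $\mathcal I(\mathcal P)\subset\mathcal K(\mathcal P,\kappa,\Lambda)$ for every closed $\mathcal P$. It *fails on an open set* if $\mathcal I(\mathcal P)\setminus\mathcal K(\mathcal P,\kappa,\Lambda)$ has nonempty interior for some regular $\mathcal P$.

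**Problem 1.** Determine $\Lambda^*(\kappa)$, the infimum of all $\Lambda$ for which $(\kappa,\Lambda)$ is sufficient.

If $\mathcal U$ and $\mathcal V$ are proportional boxes, rescaling time and the coordinates gives

$$\mathcal U=\mathcal V=[-1,1]^m.\tag{4}$$

## IV. Trade-Off between Velocity and Input Limits

In this section, we first identify the paths on which braking is hardest. We then analyze an evading maneuver and prove a matching lower bound. Finally, we examine other input sets.

### A. Issues in Imposing RD1 Constraints

Assume (4), and consider a path on which all velocity components are positive. Two effects compete.

**I1.** The input $\mathbf 1-2e_j$ decelerates coordinate $j$ at the full rate, which leaves no authority for further braking along the path. Yet the average of these $m$ inputs is $(1-2/m)\mathbf 1$. For $m\ge3$, cycling through them raises every velocity component.

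**I2.** If $\kappa>1$, the spare authority $\kappa-w$ can be spent on braking. This lowers $w$ and frees more authority. By (1), the logarithm of the spare authority can grow at the rate $2/v_j$ with respect to $s$.

The worst path should therefore reach a given speed with the least integral of $2/v_j$. Accordingly, a *schedule* is a Lipschitz map $X:[0,T]\to(0,\infty)^m$ with

$$X(0)=\mathbf 1,\qquad X'(\tau)=\mathbf 1-2e_{j(\tau)}$$

for a measurable index $j(\tau)$. Its *cost* is $C(X):=\int_0^T 2/X_{j(\tau)}(\tau)\,d\tau$.

Let $Z_2=[1,2)$ and $Z_m=[1,\infty)$ for $m\ge3$. For $z\in Z_m$, define

$$G_m(z):=\exp\int_1^z\frac{2\,d\zeta}{\max\{1+\beta(\zeta-1),\ \theta\zeta\}},\qquad \theta:=1-\frac2m,\quad \beta:=1-\frac2{m-1}.\tag{5}$$

The first entry attains the maximum for $\zeta\le m$, and the second for $\zeta\ge m$.

**Lemma 1.** *For every schedule, $z:=\max_iX_i(T)$ lies in $Z_m$ and $C(X)\ge\log G_m(z)$. Conversely, for every $z\in Z_m$ there is a sequence of schedules, each with finitely many switches, along which $X_1(T)\to z$ and $C(X)\to\log G_m(z)$.*

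*proof.* Since $2/X_j=\sum_i(1-X_i')/X_i$,

$$C(X)=\sum_{i=1}^m\left(\int_0^T\frac{d\tau}{X_i(\tau)}-\log X_i(T)\right).\tag{6}$$

We use (6) to extend $C$ to all positive Lipschitz curves starting at $\mathbf 1$.

The coordinates of a schedule have mean $\bar X(\tau)=1+\theta\tau$. Thus $z\ge1$, and $z<2$ if $m=2$. Assume without loss of generality that $X_1(T)=z$. Then

$$X_1(\tau)\ge\ell(\tau):=z-T+\tau.$$

Since $\ell(0)\le\bar X(0)$ and $\ell(T)\ge\bar X(T)$, the two lines meet at some $\tau_0\in[0,T]$, with common value $a\ge1$.

Define $X^*$ by $X_1^*=\max\{\bar X,\ell\}$, with the other coordinates equal to each other and the overall mean equal to $\bar X$. These other coordinates are positive: they equal $\bar X$ before $\tau_0$, and are at least the mean of $X_2,\dots,X_m$ afterwards.

For convex $\phi$, Jensen's inequality gives

$$\sum_i\phi(X_i)\ge\phi(X_1)+(m-1)\,\phi\!\left(\frac{m\bar X-X_1}{m-1}\right).$$

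The right side is convex in $X_1$ and is smallest at $X_1=\bar X$. Under the restriction $X_1\ge\ell$, it is therefore at least $\sum_i\phi(X_i^*)$. Taking $\phi(x)=1/x$ and $\phi(x)=-\log x$ in (6) yields $C(X)\ge C(X^*)$.

Before $\tau_0$, all coordinates of $X^*$ have slope $\theta$. After $\tau_0$, the first has slope $1$ and the others have slope $\beta$. Substituting $X_1^*=a\zeta$ on the second interval gives

$$C(X^*)=\int_0^{\tau_0}\frac{2\,d\tau}{1+\theta\tau}+\int_1^{z/a}\frac{2\,d\zeta}{1+\beta(\zeta-1)}.$$

For $m\ge3$, the first term equals $\frac2\theta\log a=\int_{z/a}^z2\,d\zeta/(\theta\zeta)$. For $m=2$, it is nonnegative and $a=1$. In both cases $C(X^*)\ge\log G_m(z)$.

For the converse, take the curve $X^*$ with $\tau_0=0$ if $z\le m$, and with $a=z/m$ otherwise. It is positive and has cost exactly $\log G_m(z)$. On each of its pieces, its derivative is a constant convex combination of the vectors $\mathbf 1-2e_j$. Rapid cycling through these vectors approximates $X^*$ uniformly, and (6) is continuous under this approximation. ∎

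The answer to Problem 1 will be the function

$$F_m(\kappa):=\Big(\sup_{z\in Z_m}z^2\big[\kappa-(\kappa-1)G_m(z)\big]\Big)^{1/2}.\tag{7}$$

### B. Evading Maneuver Design

Assume (4) and $\kappa>1$. Let $r(s)$ be any trajectory with $v(0)\in\mathcal V$ and input in $\mathcal U$. For instance, it may come from a maneuver designed for the RD2 constraint alone. We follow its path and brake as hard as $\kappa\,\mathcal U$ permits, which is the minimum-acceleration profile of [9], [10].

If $v(0)=0$, we remain at rest. Otherwise, set $b_i=u_i\operatorname{sgn}v_i$ and solve

$$w'(s)=-2\min_{i:\,v_i(s)\ne0}\frac{\kappa+w\,b_i(s)}{|v_i(s)|},\qquad w(0)=1,\tag{8}$$

until $w$ or $v$ first vanishes.

For $w\in[0,1]$, any minimizing index $j$ satisfies

$$|v_j|\ge\frac{\kappa-1}{\kappa+1}\|v\|_\infty.\tag{9}$$

The minimum may thus be restricted to the indices satisfying (9). On compact intervals where $v\ne0$, the right side of (8) is then bounded, measurable in $s$, and uniformly Lipschitz in $w$. Hence (8) has a unique solution, which is decreasing, and Section II-B gives a retimed trajectory on $[0,\infty)$.

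**Lemma 2.** *The trajectory retimed by (8) has input in $\kappa\,\mathcal U$ and satisfies $\|y(t)\|_\infty\le F_m(\kappa)$ for all $t\ge0$.*

*proof.* It suffices to consider times before the motion stops. Let $j(t)$ be the least minimizing index in (8), so that $\lambda=(\kappa+wb_j)/|y_j|>0$. If $y_i\ne0$, then (1) gives

$$\frac{d}{dt}|y_i|=wb_i-\lambda|y_i|\in[-\kappa,1],\tag{10}$$

with value $-\kappa$ for $i=j$. If $y_i=0$, then $|\dot y_i|\le w\le1$. This proves the input bound.

To bound the speed, we compare the motion with a schedule. By (9), $1/|y_j|$ is locally bounded. Define $W(t)\in(0,1]$ by

$$\dot W=-2\lambda_0W,\qquad \lambda_0:=\frac{\kappa-W}{|y_j|},\qquad W(0)=1.$$

Since $\lambda\ge(\kappa-w)/|y_j|$,

$$\frac d{dt}\log\frac{w}{\kappa-w}\le-\frac{2\kappa}{|y_j|}=\frac d{dt}\log\frac{W}{\kappa-W}.$$

It follows that $w\le W$, and hence $\lambda_0\le\lambda$.

Set $x_i=|y_i|/\sqrt W$ and $\tau=\int_0^t\sqrt W\,dt$. Then

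$$\frac{dx_i}{d\tau}=\frac1W\left(\frac d{dt}|y_i|+\lambda_0|y_i|\right).$$

This is at most $w/W\le1$ for every $i$, and it equals $-1$ for $i=j$. Let $X(0)=\mathbf 1$ and $dX/d\tau=\mathbf 1-2e_j$. Since $x_i(0)\le1$, we have $x_i\le X_i$ throughout.

A coordinate $X_i$ decreases only while $i=j$, and then it is at least $x_j$, which is locally bounded away from zero. Thus $X$ stays positive and is a schedule on every compact initial interval.

Finally, $\frac d{d\tau}\log(\kappa-W)=2/x_j\ge2/X_j$. With $z=\max_iX_i(\tau)$, Lemma 1 gives $\kappa-W\ge(\kappa-1)G_m(z)$. Therefore

$$\|y\|_\infty^2\le z^2W\le z^2\big[\kappa-(\kappa-1)G_m(z)\big]\le F_m(\kappa)^2.\qquad∎$$

### C. Exact Trade-Off

The next lemma turns a path into an RD2 constraint. It holds for arbitrary bodies $\mathcal U$ and $\mathcal V$. Write $\sigma(n)=\max_{u\in\mathcal U}n^\top u$.

**Lemma 3.** *Let $r$ be a trajectory on $[0,T]$ with $v(0)\in\mathcal V$ and $c^\top v>0$ for a fixed vector $c$. Suppose that $[0,T]$ is divided into finitely many closed intervals, on each of which $u\in\mathcal U$ is constant and a constant vector $n$ satisfies $n^\top u=\sigma(n)$ and $n^\top v<0$. If*

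$$\Lambda^2<\|v(T)\|_{\mathcal V}^2\big[\kappa-(\kappa-1)e^{C}\big],\qquad C:=\int_0^T\frac{2\sigma(n)}{|n^\top v|}\,ds,\tag{11}$$

*then $(\kappa,\Lambda)$ fails on an open set.*

*proof.* Extend $r$ by braking to rest along a straight line, with input in $\mathcal U$. Its image $\Gamma$ is a compact arc on which $c^\top r$ is injective. Let $x_0=(r(0),v(0))$.

We first show that $x_0\notin\mathcal K(\Gamma,\kappa,\Lambda)$. Let $q$ be a trajectory in $\Gamma$ from $x_0$ with input in $\kappa\,\mathcal U$. Until it reaches $r(T)$, it has the form $q(t)=r(s(t))$. Inverting $s\mapsto c^\top r(s)$ shows that $\dot s$ is locally Lipschitz, with $\dot s(0)=1$.

As long as $\dot s>0$, (1) applies with $w=\dot s^2$, and the inequality $n^\top\ddot q\le\kappa\sigma(n)$ reads

$$(\kappa-w)'\le\frac{2\sigma(n)}{|n^\top v|}(\kappa-w).$$

Hence $w\ge\kappa-(\kappa-1)e^C$, which is positive by (11). The motion cannot stop or reverse, and it reaches $r(T)$ with $\|\dot q\|_{\mathcal V}>\Lambda$.

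We next thicken the arc. By (3) and closedness, there are $\delta>0$ and a neighborhood $N$ of $x_0$ disjoint from $\mathcal K(\Gamma^\delta,\kappa,\Lambda)$. Take a smooth function equal to $0$ on $\Gamma$ and to $1$ outside $\Gamma^\delta$. By Sard's theorem, it has a regular value in $(0,1)$. The corresponding sublevel set $\mathcal P$ is regular, lies in $\Gamma^\delta$, and contains $\Gamma$ in its interior.

It remains to find an open subset of $N\cap\mathcal I(\mathcal P)$. As in [12], we slow the motion to leave authority for corrections. For $0<\eta<1$, the trajectory $r((1-\eta)t)$ has input in $(1-\eta)\mathcal U$ and initial velocity in $(1-\eta)\mathcal V$. Add to it a trajectory that starts at $(\xi,\omega)$, with $\xi,\omega\in\eta(\mathcal U\cap\mathcal V)$, applies the input $-\omega$ for one time unit, and then rests.

The sum has input in $\mathcal U$ and initial velocity in $\mathcal V$, and it stays within $O(\eta)$ of $\Gamma$. For small $\eta$, the initial states of these sums form a subset of $N\cap\mathcal I(\mathcal P)$ with nonempty interior. ∎

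**Theorem 2.** *Assume (4), and let $m\ge2$, $\kappa\ge1$, and $0<\Lambda<\infty$. The pair $(\kappa,\Lambda)$ is sufficient if $\Lambda\ge F_m(\kappa)$, and it fails on an open set otherwise. Thus $\Lambda^*(\kappa)=F_m(\kappa)$. In particular:*

1. *$\Lambda^*(\kappa)=1$ if and only if $\kappa\ge2$.*
2. *$\Lambda^*(1)=2$ for $m=2$, and $\Lambda^*(1)=\infty$ for $m\ge3$.*
3. *For $m\ge3$ and all $\kappa>1$ sufficiently close to $1$,*

$$\Lambda^*(\kappa)=\frac{m}{G_m(m)^{\theta/2}}\sqrt{\frac{\kappa}{1+\theta}}\left(\frac{\theta\kappa}{(1+\theta)(\kappa-1)}\right)^{\frac12-\frac1m}.\tag{12}$$

*proof.* Retiming preserves the RD2 constraint, so Lemma 2 proves sufficiency for $\kappa>1$. For $\kappa=1$, (7) gives $F_2(1)=2$ and $F_m(1)=\infty$ for $m\ge3$. Since $F_2(\kappa)\le2$ for all $\kappa>1$, the sufficiency of $(1,2)$ for $m=2$ follows from (3).

If $\Lambda<F_m(\kappa)$, Lemma 1 provides a schedule with finitely many switches and

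$$\Lambda^2<X_1(T)^2\big[\kappa-(\kappa-1)e^{C(X)}\big].$$

Apply Lemma 3 with $v=X$, $c=\mathbf 1$, and $n=-e_j$, for which $C=C(X)$. This proves the main claim and item 2.

For item 1, the denominator in (5) is at most $\zeta$, so $G_m(z)\ge z^2$. If $\kappa\ge2$, the expression maximized in (7) is thus at most $z^2(2-z^2)\le1$. At $z=1$ it has value $1$ and derivative $2(2-\kappa)$, which is positive if $\kappa<2$.

For item 3, if $z\ge m$, then $G:=G_m(z)=G_m(m)(z/m)^{2/\theta}$. The expression in (7) becomes

$$m^2G_m(m)^{-\theta}\,G^\theta\big[\kappa-(\kappa-1)G\big].$$

Its maximum is at $G=\theta\kappa/((1+\theta)(\kappa-1))$, which exceeds $G_m(m)$ for $\kappa$ near $1$. The maximum value diverges as $\kappa\downarrow1$, whereas values $z\le m$ contribute at most $m^2$. This gives (12). ∎

**Remark 1.** In three dimensions, $G_3(3)=e^4$, and $\varepsilon^{1/6}\Lambda^*(1+\varepsilon)$ tends to approximately $1.059$. Evaluating (7) gives $\Lambda^*(1.1)\approx1.42$ and $\Lambda^*(1.01)\approx2.28$. Even with 10% more actuation, a position constraint can force a velocity overshoot of over 40%.

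Proportional boxes are the most favorable ones for keeping the velocity limit.

**Proposition 1.** *Let $\mathcal U=\prod_i[-a_i,a_i]$ and $\mathcal V=\prod_i[-\nu_ia_i,\nu_ia_i]$, with $a_i,\nu_i>0$. The pair $(\kappa,1)$ is sufficient if $\kappa\ge1+\nu_{\max}/\nu_{\min}$, and it fails on an open set otherwise.*

*proof.* Rescale so that $a_i=1$. Retime with $\dot s=e^{-t/\nu_{\min}}$, so that $\lambda=1/\nu_{\min}$ in (1). Then $\frac d{dt}|y_i|\le1-|y_i|/\nu_{\min}$, which preserves $|y_i|\le\nu_i$. Consequently $|\dot y_i|\le1+\nu_{\max}/\nu_{\min}$.

Conversely, choose $j$ with $\nu_j=\nu_{\max}$. Apply Lemma 3 with $v(0)=(\nu_1,\dots,\nu_m)$, $u=\mathbf 1-2e_j$, $n=-e_j$, $c=\mathbf 1$, and small $T$. Then $\|v(T)\|_{\mathcal V}=1+T/\nu_{\min}$ and $e^C=(1-T/\nu_{\max})^{-2}$. The bound in (11) equals

$$1+2T\left(\frac1{\nu_{\min}}-\frac{\kappa-1}{\nu_{\max}}\right)+O(T^2),$$

which exceeds $1$ for small $T$ if $\kappa<1+\nu_{\max}/\nu_{\min}$. ∎

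### D. Shape of the Input Set

One might attribute the divergence to the corners of the box. The next theorem shows that rounding them does not remove it.

**Theorem 3.** *Let $m\ge3$, and let $\mathcal U$ and $\mathcal V$ be bodies.*

1. *If $\mathcal U$ is an ellipsoid, then $\Lambda^*(1)<\infty$. If also $\mathcal V=\mathcal U$, then $\Lambda^*(1)=1$.*
2. *Otherwise, $(1,\Lambda)$ fails on an open set for every finite $\Lambda$. Moreover, there are $A,\alpha>0$ such that $\Lambda^*(1+\varepsilon)\ge A\varepsilon^{-\alpha}$ for all small $\varepsilon>0$.*

*proof.* For item 1, a linear change of coordinates makes $\mathcal U$ the Euclidean unit ball. Up to the first zero of $v$, retime with

$$w(s)=\exp\Big(-2\int_0^s\frac{(u^\top v)_+}{|v|^2}\Big).$$

By (1), the new input is $w\big(u-(u^\top v)_+v/|v|^2\big)$. It has norm at most $1$ and nonpositive inner product with $v$. Thus $\|y\|_{\mathcal U}$ never increases, and item 1 follows from the equivalence of norms.

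For item 2, $\sigma$ is a norm that is not induced by an inner product. Let $E$ be the set where $\sigma$ is differentiable. It is a symmetric cone of full measure, on which $\nabla\sigma$ is odd and continuous [16, Thm. 25.5]. For $n\in E$, we have $\nabla\sigma(n)\in\mathcal U$ and $n^\top\nabla\sigma(n)=\sigma(n)$. By Fubini's theorem, $E\cap c^\perp$ is dense in $c^\perp$ for almost every direction $c$.

We claim that $\nabla\sigma(E\cap c^\perp)$ spans $\mathbb R^m$ for one such $c$. Otherwise, each such $c$ has a unit vector $a$ orthogonal to this set, and

$$\sigma(n+ta)\ge(n+ta)^\top\nabla\sigma(n)=\sigma(n)$$

for all $n\in E\cap c^\perp$ and $t\in\mathbb R$. By density, $\sigma(n+ta)\ge\sigma(n)$ on all of $c^\perp$. Passing to limits of the pairs $(c,a)$ gives such a vector $a$ for every hyperplane. This contradicts Theorem 1.

Fix $c$ as in the claim, scaled so that $\|c\|_{\mathcal V}=1$. Since $\nabla\sigma$ is odd, there are $n^1,\dots,n^{2m}\in E\cap c^\perp$ such that the origin is interior to the convex hull of the vectors $u^k=\nabla\sigma(n^k)$. Perturb each $n^k$ within $E$ so that $(n^k)^\top c<0$. For small perturbations the origin remains interior, and therefore $c=\sum_kt_ku^k$ with all $t_k\ge0$.

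Starting from the velocity $c$, apply each $u^k$ in turn for the time $\eta t_k$. This cycle ends at the velocity $(1+\eta)c$. For small $\eta>0$, the inequalities $c^\top v>0$ and $(n^k)^\top v<0$ hold throughout it.

Repeat the cycle, multiplying all durations by $1+\eta$ each time. By homogeneity, the inequalities persist and every cycle contributes the same amount $C_1>0$ to $C$. After $L$ cycles, the bound in (11) is

$$(1+\eta)^{2L}\big[\kappa-(\kappa-1)e^{LC_1}\big].$$

For $\kappa=1$, it is unbounded in $L$. For $\kappa=1+\varepsilon$, take $L=\lfloor C_1^{-1}\log(1/(2\varepsilon))\rfloor$. Lemma 3 then gives $\Lambda^*(\kappa)\ge(1+\eta)^L/\sqrt2$, which is the stated power bound. ∎

## V. Application to Obstacle Avoidance and Formation Keeping

The constraints from Lemma 3 are thin tubes that depend on $\Lambda$. We now give two fixed constraints, each of which defeats every velocity limit. Throughout, $\mathcal U=[-1,1]^m$.

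The scaling $r(t)\mapsto\gamma^2r(t/\gamma)$ preserves the input bound and multiplies velocities by $\gamma$. Both examples can therefore be scaled to start inside any prescribed $\mathcal V$.

**Lemma 4.** *Let $r$ be a trajectory in $\mathcal P$ with constant input $u^k\in\{-1,1\}^m$ on $(k-1,k)$ for each integer $k\ge1$. Suppose that $r(k)+d\notin\mathcal P$ for every $k\ge1$ and every nonzero $d\in Q_k:=\frac12(\mathcal U-u^k)$. Then $r$ is the only trajectory in $\mathcal P$ with input in $\mathcal U$ from its initial state.*

*proof.* If another such trajectory $q$ has the same state as $r$ at time $k-1$, then

$$q(k)-r(k)=\int_{k-1}^k(k-t)\big(\ddot q(t)-u^k\big)\,dt\in Q_k.$$

Since $q(k)\in\mathcal P$, the integral vanishes. Each component of the integrand has constant sign, so $\ddot q=u^k$ on $(k-1,k)$. The claim follows by induction. ∎

### A. Spherical Obstacles

**Theorem 4.** *There is a locally finite sequence of open balls in $\mathbb R^3$, with bounded radii and disjoint closures, and a state from which exactly one trajectory with input in $[-1,1]^3$ avoids all the balls. Along it, $v(t)=\frac t3\mathbf 1+O(1)$.*

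*proof.* Let $r(0)=0$, $v(0)=(5,5,5)$, and $u^k=\mathbf 1-2e_j$, where $j\equiv k\pmod3$. Then

$$v(1)=(4,6,6),\quad v(2)=(5,5,7),\quad v(3)=(6,6,6),\quad v(t+3)=v(t)+\mathbf 1.$$

In particular, $v_i\ge4$ and $\mathbf 1^\top v\ge15$ at all times.

Define $n^k$ by $n_i^k=-1$ for $i\ne j$ and $n_j^k=\sum_{i\ne j}v_i(k)/v_j(k)$. Then $n_j^k\in[2,3]$ and $(n^k)^\top v(k)=0$. Let $B_k$ be the open ball with center $r(k)+n^k$ and radius $|n^k|\le\sqrt{11}$, so that

$$r(k)+d\in B_k\iff|d|^2<2(n^k)^\top d.$$

For nonzero $d\in Q_k$, we have $d_j\in[0,1]$ and $d_i\in[-1,0]$ for $i\ne j$. Hence $(n^k)^\top d\ge\|d\|_1\ge|d|^2>0$, and $r(k)+d\in B_k$.

For $d=r(k+t)-r(k)$ with $t\ge-k$, we have $|d|^2\ge48t^2$, whereas $2(n^k)^\top d\le\|n^k\|_1t^2\le5t^2$. Thus $r$ avoids every ball, and Lemma 4 gives uniqueness.

Finally, $\mathbf 1^\top n^k\in[0,1]$, so the coordinate sums of successive centers increase by at least $14$. The family is therefore locally finite, and distinct centers are at least $14/\sqrt3>2\sqrt{11}$ apart. ∎

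### B. A Convex Formation Constraint

Consider four vehicles in parallel lanes, with longitudinal positions $r_1,\dots,r_4$ and accelerations in $[-1,1]$. With indices taken modulo $4$, impose

$$\begin{aligned}9r_i-7r_{i+1}-r_{i+2}-r_{i+3}&\le24,\\ r_i-3r_{i+1}-r_{i+2}+3r_{i+3}&\le12,\end{aligned}\qquad i\in[4].\tag{13}$$

The coefficients in each row sum to zero, so (13) restricts only relative positions. It holds strictly when the vehicles are abreast.

**Theorem 5.** *From $r(0)=\frac14(5,-6,-9,0)$ and $v(0)=\frac18(-5,-9,3,15)$, exactly one trajectory with input in $[-1,1]^4$ satisfies (13) for all time. Along it, $v(t)=\frac t4\mathbf 1+O(1)$.*

*proof.* Let $\rho$ be the $8$-periodic $\mathcal C^1$ function with $\rho(0)=0$, $\rho''=-5/4$ on $(0,3)$, and $\rho''=3/4$ on $(3,8)$. Its values at the integers are:

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
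| $4\rho(t)$ | 0 | 5 | 5 | 0 | −6 | −9 | −9 | −6 |
| $8\rho'(t)$ | 15 | 5 | −5 | −15 | −9 | −3 | 3 | 9 |

Set $r_i(t)=t^2/8+\rho(t+2i)$ for $t\in\mathbb R$. This trajectory has the stated initial state and growth. Its inputs $u^k$ on $(k-1,k)$ are

$$u^0=(-1,1,1,1),\qquad u^1=(-1,1,1,-1),\qquad u_i^{k+2}=u_{i+1}^k.$$

The coefficient vectors of (13) are

$$n^0=(9,-7,-1,-1),\qquad n^1=(1,-3,-1,3),\qquad n_i^{k+2}=n_{i+1}^k.$$

Every entry of $n^k$ is nonzero and opposite in sign to the corresponding entry of $u^k$. Hence $(n^k)^\top d>0$ for all nonzero $d\in Q_k$.

The functions $f_k(t)=(n^k)^\top r(t)$ are $8$-periodic and satisfy $f_{k+2}(t+2)=f_k(t)$. Their derivatives are affine between integers, with the following values:

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $f_0'(t)$ | 0 | −16 | −14 | −10 | −8 | 8 | 22 | 18 | 0 |
| $f_1'(1+t)$ | 0 | −6 | −10 | −8 | 0 | 6 | 10 | 8 | 0 |

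Over $[k,k+8]$, each $f_k$ first decreases and then increases. It therefore attains its maximum exactly at $t\equiv k\pmod8$. The maxima are $f_0(0)=24$ for even $k$ and $f_1(1)=12$ for odd $k$.

Thus $r$ satisfies (13), and the constraint with coefficient vector $n^k$ is active at time $k$. Lemma 4 applies. ∎

**Remark 2.** The example can be written with one convex $\mathcal C^2$ constraint function, which fits the setting of [1]. Take

$$h(p)=\sum_{k=1}^8\Big(1+\frac{(n^k)^\top p-f_k(k)}{\eta}\Big)_+^3-1.$$

The set $\{h\le0\}$ lies in the polyhedron (13). The eight functions $f_k$ peak at different times, so for small $\eta>0$ at most one summand is nonzero at any point of the trajectory. The trajectory therefore stays in $\{h\le0\}$ and remains the only safe one.

## VI. Conclusion

We determined how far the ideal form of the ultimate invariant set of [1] can be from attainable for the double integrator. For symmetric proportional boxes, the required enlargements of the input and velocity limits are given exactly by (7). In three or more dimensions without additional actuation, no finite velocity limit works for all position constraints unless the symmetric input set is an ellipsoid. Spherical obstacles in three dimensions, or a convex constraint in four, already force unbounded speed from a suitable state.

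These are worst-case results, and they give no estimate of the volume lost for a particular constraint. The upper bounds provide safe trajectories with measurable inputs, not smooth feedback laws. The fixed-wing model of [1], whose input box turns with the velocity, is not covered. We also leave open whether a convex constraint can force unbounded speed under a symmetric input box in three dimensions.
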